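# Two-Sided Error Bounds for the Consensus-Based Distributed Gradient Method Under Stationary Random Communication Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the consensus-based distributed gradient method with a constant stepsize and smooth, strongly convex local costs. The weight matrices form a stationary, doubly stochastic process and satisfy a moment condition, which holds whenever their diagonals are bounded away from zero. For every such problem, and for stepsizes below a threshold set by the law of the weights, we bound the limiting mean-square error from above and from below by the errors of two linear recursions. The constants depend only on the condition number and a normalized stepsize, and they are optimal as the stepsize tends to zero. A version for the worst agent holds for independent, identically distributed row stochastic weights with diagonals bounded below. Under an additional ergodicity and summability assumption, we find the exact leading term of the error and its exact worst case. Under that assumption we also give an upper bound for averaged estimates when the costs are only convex and Lipschitz.

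**Index Terms**—Distributed optimization, gossip protocols, gradient methods, stationary random graphs.

## I. INTRODUCTION

In the method of Nedić and Ozdaglar [2], $N$ agents minimize a sum of private convex costs by averaging with their neighbors and taking local subgradient steps. With a constant stepsize $\alpha$, an error remains. Matei and Baras [1] asked how this error depends on the distribution of a random topology. They assumed independent and identically distributed (i.i.d.) symmetric weights, drawn from a finite set, with positive diagonals and a connected union graph. For Hessians between $lI$ and $LI$, their Corollary 4.2 gives

$$\limsup_{k\to\infty}E\|x_i(k)-x^*\|^2\le\Big(\sqrt{\tfrac{\alpha\varphi^2}{l}\big(1+\tfrac{4m\sqrt N}{1-\eta}\big)}+\alpha\varphi\sqrt{\tfrac{Nm}{1-\rho}\big(1+\tfrac{2m}{1-\eta}\big)}\Big)^2. \tag{1}$$

Here $\varphi$ bounds the gradients along the trajectory, and $\eta,\rho$ are the first two moments of the contraction factor of $m$ consensus steps. The stepsize must satisfy $\alpha L<1+\underline\lambda$ and $\alpha l<1$, where $\underline\lambda$ is the least eigenvalue of any matrix that can occur. Their Corollary 4.1 bounds the cost and also covers non-differentiable functions.

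Later work improved (1). On a fixed graph the squared error is $O(\alpha^2)$ [3]. Finer bounds appear in [4] and in [5], which also treats random topologies. For a fixed graph, the leading term of the bias is found in [6]. The closest general bound for random graphs is due to Koloskova *et al.* [7], who take the gradient step before averaging. If windows of $\tau$ steps reduce the expected squared disagreement by a factor $1-p_\tau$, their analysis gives a squared error of order $\kappa\alpha^2(\tau/p_\tau)^2$ for $\alpha L=O(p_\tau/\tau)$, where $\kappa=L/l$. Their lower bound concerns a fixed graph and particular costs with $\kappa=1$. The refinement in [8] improves the gradient-noise term but keeps this one. Asynchronous adaptive networks are analyzed in [9], and non-differentiable costs under i.i.d. graphs in [10]. Dependent or row stochastic weights are treated, with decreasing stepsizes, in [11] and [12].

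*Our goal is to bound the error from both sides, problem by problem, without assuming that the graphs are independent.* Let $\mathcal E$ be the limiting mean-square error, summed over the agents. Let $V(s)$ be the same quantity when each cost is replaced by a quadratic with Hessian $sI$ and the same gradient at $x^*$. For stationary doubly stochastic weights that satisfy a moment condition with parameter $\theta$, we prove that

$$\frac{3\omega\kappa+1}{4\omega^3\kappa}\,V(L)\;\le\;\mathcal E\;\le\;\frac{\omega^2(\omega\kappa+3)}{4}\,V(l) \tag{2}$$

whenever $(1+\theta)\alpha L<2$. The factor $\omega$ is explicit and tends to one with $(1+\theta)\alpha L\to0$. In that limit neither constant can be improved. To our knowledge, (2) is new even for i.i.d. graphs. Unlike the stepsize condition of [1], ours depends on the probabilities of the graphs. In the examples of Section V, the factor $(\tau/p_\tau)^2$ is replaced by its square root, or reduced by a factor of order $N$.

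The sector inequality and the loop transformation that we use come from absolute stability theory [13]. See [14] for the use of that theory in optimization. We apply them to the difference between the algorithm and a linear recursion driven by the same graphs.

*Notations:* Vectors $v_1,\dots,v_N\in\mathbb R^n$ are stored as the rows of a matrix $v$. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are Euclidean (Frobenius), and $\|\cdot\|_2$ is the spectral norm. For random $v$, we write $\|v\|_E=(E\|v\|^2)^{1/2}$ and $\|v\|_{\max}=\max_i\|v_i\|_E$. A prime denotes transposition, and $J=\mathbb 1\mathbb 1'/N$.

*Paper Structure:* Section II describes the model, and Section III proves three lemmas. Section IV contains the error bounds and their optimality. Section V evaluates the bounds for several protocols.

## II. PROBLEM FORMULATION

### A. Communication Model

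The weights form a strictly stationary sequence $A(k)=(a_{ij}(k))$, $k\in\mathbb Z$. Let $\mathcal F_k$ be the $\sigma$-field generated by $\{A(t):t<k\}$, and put

$$\bar A_k=E[A(k)\mid\mathcal F_k],\qquad Q_k=E[A(k)'A(k)\mid\mathcal F_k].$$

For i.i.d. weights these are constant matrices $\bar A=(\bar a_{ij})$ and $Q$. We use one of the next two assumptions at a time.

*Assumption 2.1 (Stationary Weights):* The matrices $A(k)$ are doubly stochastic and, for some $\theta\ge0$,

$$(I-\bar A_k)'(I-\bar A_k)\preceq\theta\,(I-Q_k)\quad\text{with probability one.} \tag{3}$$

*Assumption 2.2 (Row Stochastic Weights):* The matrices $A(k)$ are i.i.d. and row stochastic, with $a_{ii}(k)\ge a>0$. In this case we set $\theta=1/a-1$.

*Remark 2.1:* Condition (3) holds with $\theta=1/a-1$ if, for some $a\in(0,1]$,

$$\|A(k)-aI\|_2\le1-a\quad\text{with probability one.} \tag{4}$$

Indeed, expanding the squares shows that $\|(A-aI)v\|\le(1-a)\|v\|$ is equivalent to
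$$a\|(I-A)v\|^2\le(1-a)(\|v\|^2-\|Av\|^2),$$
a standard property of averaged operators [15]. Jensen's inequality then gives (3). Doubly stochastic matrices with diagonals at least $a$ satisfy (4). Symmetric ones satisfy it with $a=(1+\underline\lambda)/2$, provided $\underline\lambda>-1$.

Let $\Phi(k,t)=A(k-1)\cdots A(t)$, with $\Phi(k,k)=I$. Some results also need the following assumption.

*Assumption 2.3 (Summability):* The sequence $A(k)$ is ergodic and $\sum_{t\ge0}\|\Phi(t,0)-J\|_E<\infty$.

Under Assumptions 2.1 and 2.3 we define

$$\Gamma(k)=\sum_{t\ge0}\big(\Phi(k,k-t)-J\big),\qquad\sigma^2=\big\|E[\Gamma(0)'\Gamma(0)]\big\|_2. \tag{5}$$

Then $\Gamma(k+1)=A(k)\Gamma(k)+I-J$ and $J\Gamma(k)=\Gamma(k)J=0$. The model of [1] satisfies all three assumptions, and [1, Proposition 3.2] gives $\sigma\le m/(1-\sqrt\rho)$.

### B. Optimization Model

Let $f=\sum_if_i$, where $f_i:\mathbb R^n\to\mathbb R$ is convex. Let $x^*$ be a minimizer and $f^*=f(x^*)$. From deterministic initial estimates, the agents iterate

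$$x_i(k+1)=\sum_{j=1}^Na_{ij}(k)x_j(k)-\alpha d_i(k),\qquad d_i(k)\in\partial f_i(x_i(k)). \tag{6}$$

*Assumption 2.4 (Differentiable Costs):*

- a) Each $f_i$ is twice continuously differentiable, and $lI\preceq\nabla^2f_i\preceq LI$ with $l>0$.
- b) The stepsize satisfies $0<(1+\theta)\alpha L<2$.

By Remark 2.1, part b) allows every stepsize allowed in (1). We put

$$\beta=\frac{(1+\theta)\alpha}{2},\qquad\omega=\frac{1-\beta l}{1-\beta L},\qquad\delta=\Big(1-2\alpha\min_{s\in\{l,L\}}s(1-\beta s)\Big)^{1/2}<1,$$

together with $\nu=(L+l)/2$, $r=(L-l)/2$ and

$$c_L=\frac{3\omega\kappa+1}{4\omega^3\kappa},\qquad C_l=\frac{\omega^2(\omega\kappa+3)}4,\qquad C_0=\frac{(\omega\kappa+1)^2}{4\omega\kappa(1-\beta L)^2}. \tag{7}$$

Let $g_i=\nabla f_i(x^*)$, so that $Jg=0$, and let $h(v)$ have rows $\nabla f_i(x^*+v_i)-g_i$. The errors $e_i(k)=x_i(k)-x^*$ satisfy

$$e(k+1)=A(k)e(k)-\alpha h(e(k))-\alpha g. \tag{8}$$

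Call an operator $H$ *admissible* if $(Hv)_i=H_iv_i$, with each $H_i$ symmetric and $lI\preceq H_i\preceq LI$. Integrating the Hessians along segments gives $h(v)-h(w)=H(v-w)$, with $H$ admissible and continuous in $(v,w)$.

For $s\in[l,L]$, the costs $g_i'x+s\|x\|^2/2$ turn (8) into the linear recursion

$$y_s(k+1)=(A(k)-\alpha sI)\,y_s(k)-\alpha g. \tag{9}$$

We write $y_s$ for its stationary solution, which exists by Lemma 3.2, and set $V(s)=E\|y_s(0)\|^2$. Under Assumptions 2.1 and 2.3, we also set $Y(k)=-\Gamma(k)g$. Then $y_0=\alpha Y$ solves (9) with $s=0$. We omit the time index of a stationary process when it does not matter.

## III. PRELIMINARY RESULTS

The first lemma contains all that the comparison needs to know about the network.

*Lemma 3.1:* Let $p,q$ be square integrable and $\mathcal F_k$-measurable, and let $p^+=A(k)p-\alpha q$. Under Assumption 2.1,

$$\|p^+\|_E^2\le\|p\|_E^2-2\alpha E\langle p-\beta q,q\rangle. \tag{10}$$

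Under Assumption 2.2, for every agent $j$,

$$\|p_j^+\|_E^2\le\sum_i\bar a_{ji}\|p_i\|_E^2-2\alpha E\langle p_j-\beta q_j,q_j\rangle. \tag{11}$$

*Proof:* Under Assumption 2.1, $D=\langle p,(I-Q_k)p\rangle$ is nonnegative, and

$$E[\|p^+\|^2\mid\mathcal F_k]=\|p\|^2-D+2\alpha\langle q,(I-\bar A_k)p\rangle-2\alpha\langle p,q\rangle+\alpha^2\|q\|^2. \tag{12}$$

By (3), the third term is at most $2\alpha\|q\|\sqrt{\theta D}\le D+\theta\alpha^2\|q\|^2$. This proves (10).

Under Assumption 2.2,
$$p_j^+=a\Big(p_j-\frac\alpha aq_j\Big)+(a_{jj}(k)-a)p_j+\sum_{i\ne j}a_{ji}(k)p_i$$
is a convex combination. Therefore
$$\|p_j^+\|^2\le\sum_ia_{ji}(k)\|p_i\|^2-2\alpha\langle p_j,q_j\rangle+\frac{\alpha^2}a\|q_j\|^2.$$
Since $A(k)$ is independent of $\mathcal F_k$, taking expectations gives (11). ■

We next construct the steady state. Contraction through averaged Hessians is used in [1] and [5], and the construction is the usual backward iteration [16].

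*Lemma 3.2:* Let Assumptions 2.1 and 2.4 hold. If $p$ is square integrable, $H$ is admissible, and both are $\mathcal F_k$-measurable, then

$$\|A(k)p-\alpha Hp\|_E\le\delta\|p\|_E. \tag{13}$$

Moreover, (8) has a square integrable solution $e^\infty(k)$, $k\in\mathbb Z$, which is a fixed function of $(A(k-1),A(k-2),\dots)$, and

$$\|e(k)-e^\infty(k)\|_E\le\delta^k\|e(0)-e^\infty(0)\|_E. \tag{14}$$

Under Assumptions 2.2 and 2.4, the same statements hold in the norm $\|\cdot\|_{\max}$.

*Proof:* The function $s(1-\beta s)$ is concave, so its minimum on $[l,L]$ is attained at an endpoint. With $q=Hp$, it follows that
$$2\alpha\langle p_j-\beta q_j,q_j\rangle\ge(1-\delta^2)\|p_j\|^2.$$
Hence (10) gives (13).

Under Assumption 2.2, (11) bounds $\|p_j^+\|_E^2$ by a combination of the $\|p_i\|_E^2$ whose coefficients sum to $\delta^2$. These coefficients are nonnegative, because $1-\delta^2\le\alpha/(2\beta)=a\le\bar a_{jj}$. This gives (13) in $\|\cdot\|_{\max}$.

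Let $e^{(t)}$ solve (8) with $e^{(t)}(-t)=0$. Since $e^{(t+1)}(-t)=-\alpha g$, inequality (13) bounds the norm of $e^{(t+1)}(k)-e^{(t)}(k)$ by $\delta^{k+t}\alpha\|g\|$. Thus $e^{(t)}(k)$ converges in mean square as $t\to\infty$. The limit is the same function of the past for every $k$, and it solves (8) because $h$ is Lipschitz. Another application of (13) gives (14). ■

The last lemma is the source of the constants in (7).

*Lemma 3.3:* Let $0\le\beta<1/L$. Suppose that elements $e,h,y$ of a real Hilbert space satisfy

$$\langle h-le,h-Le\rangle\le0,\qquad\langle e-y-\beta(h-sy),\,h-sy\rangle\le0. \tag{15}$$

Then $\|e\|^2\le C_l\|y\|^2$ if $s=l$, $\|e\|^2\ge c_L\|y\|^2$ if $s=L$, and $\|e\|^2\le C_0\|y\|^2$ if $s=0$.

*Proof:* We may assume $l<L$. If $l=L$, then $h=le$, and the claims follow directly from the second inequality in (15).

Suppose first that $\beta=0$. The first inequality in (15) says that $\|h-\nu e\|\le r\|e\|$. By the second,

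$$\langle e-y,\nu e-sy\rangle\le r\|e\|\,\|e-y\|\le\frac{\nu+s}2\|e-y\|^2+\frac{r^2\|e\|^2}{2(\nu+s)}.$$

The left side equals $\frac{\nu+s}2\|e-y\|^2+\frac{\nu-s}2(\|e\|^2-\|y\|^2)$. Since $\nu^2-r^2=lL$, we obtain

$$(lL-s^2)\|e\|^2\le(\nu^2-s^2)\|y\|^2.$$

For $s=l$, $s=L$ and $s=0$, respectively, this reads

$$\|e\|^2\le\frac{\kappa+3}4\|y\|^2,\qquad\|e\|^2\ge\frac{3\kappa+1}{4\kappa}\|y\|^2,\qquad\|e\|^2\le\frac{(\kappa+1)^2}{4\kappa}\|y\|^2. \tag{16}$$

For general $\beta$, put $\tilde e=e-\beta h$ and $\tilde y=(1-\beta s)y$. For $t\in[0,L]$, put $\tilde t=t/(1-\beta t)$. Then

$$h-\tilde t\tilde e=\frac{h-te}{1-\beta t},\qquad h-\tilde s\tilde y=h-sy,\qquad\tilde e-\tilde y=e-y-\beta(h-sy).$$

So $(\tilde e,h,\tilde y)$ satisfies (15) with parameters $\tilde l,\tilde L,\tilde s$ and with $\beta=0$. Hence (16) holds for $\tilde e,\tilde y$, with $\kappa$ replaced by $\tilde L/\tilde l=\omega\kappa$. Finally, $\tilde e=(1-\beta\nu)e-\beta(h-\nu e)$, which gives

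$$(1-\beta L)\|e\|\le\|\tilde e\|\le(1-\beta l)\|e\|.$$

Substitution yields the constants (7). ■

The third constant in (16) is the classical Kantorovich constant.

## IV. MAIN RESULTS—TWO-SIDED ERROR BOUNDS

We begin with the comparison announced in (2).

*Theorem 4.1:* Let Assumptions 2.1 and 2.4 hold. The limit $\mathcal E=\lim_k\sum_iE\|x_i(k)-x^*\|^2$ exists and does not depend on the initial estimates. It satisfies

$$c_L\,V(L)\le\mathcal E\le C_l\,V(l), \tag{17}$$

$$\big|\,\|e(k)\|_E-\sqrt{\mathcal E}\,\big|\le\delta^k\big(\|e(0)\|+\sqrt{\mathcal E}\big). \tag{18}$$

If Assumption 2.3 also holds, then

$$\mathcal E\le C_0\,\alpha^2E\|Y\|^2\le C_0\,\alpha^2\sigma^2\|g\|^2. \tag{19}$$

*Proof:* By (14), the limit exists, equals $\|e^\infty\|_E^2$, and satisfies (18). Take $s\in\{l,L\}$, or $s=0$ under Assumption 2.3, and put

$$p=e^\infty-y_s,\qquad q=h(e^\infty)-sy_s.$$

Subtracting (9) from (8) removes $g$ and leaves $p(k+1)=A(k)p(k)-\alpha q(k)$. The process $p$ is a fixed function of the past, so $\|p(k+1)\|_E=\|p(k)\|_E$. Inequality (10) therefore gives $E\langle p-\beta q,q\rangle\le0$.

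This is the second inequality in (15) for the triple $(e^\infty,h(e^\infty),y_s)$, in the Hilbert space with norm $\|\cdot\|_E$. The first inequality also holds, because $h(e^\infty)=He^\infty$ with $H$ admissible and $(H_i-lI)(H_i-LI)\preceq0$. Lemma 3.3 gives (17) and the first bound in (19). The second follows from (5). ■

*Remark 4.1:* The proof has two immediate variants.

- a) Stationarity is not needed on a finite horizon. Suppose that the weights are doubly stochastic and satisfy (3) at each step, and start (9) from $e(0)$. Then $p(0)=0$, and summing (10) gives $\sum_{k<K}E\langle p(k)-\beta q(k),q(k)\rangle\le0$. Thus (17) holds for the mean-square errors summed over $0\le k<K$.
- b) If the gradient step precedes the averaging, as in [6]–[8], then $p^+=A(k)(p-\alpha q)$. Inequality (10) then holds with $\theta=0$ for all doubly stochastic weights. So (17) and (18) hold for $\alpha L<2$, with $V(s)$ defined by that order of steps.

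The next result concerns the worst agent, and the weights need not preserve averages.

*Theorem 4.2:* Under Assumptions 2.2 and 2.4,

$$\frac{\|y_L\|_{\max}}{2+c_L^{-1/2}}\le\lim_{k\to\infty}\max_i\|x_i(k)-x^*\|_E\le\big(2+C_l^{1/2}\big)\|y_l\|_{\max}.$$

*Proof:* The limit equals $\|e^\infty\|_{\max}$. Define $p,q$ as in the previous proof, and choose $j$ to maximize $\|p_j\|_E$. Stationarity and (11) give $E\langle p_j-\beta q_j,q_j\rangle\le0$. Lemma 3.3 therefore applies to the $j$th rows alone.

For $s=l$, it gives $\|p\|_{\max}=\|p_j\|_E\le(1+C_l^{1/2})\|y_l\|_{\max}$. For $s=L$, it gives $\|p\|_{\max}\le(1+c_L^{-1/2})\|e^\infty\|_{\max}$. Both claims follow from $e^\infty=y_s+p$ and the triangle inequality. ■

We now show in what sense the constants of Theorem 4.1 and the stepsize range are optimal.

*Proposition 4.1:*

- a) Fix $l<L$. For each ratio below there is a family of examples with $\alpha\to0$, $\theta=1$, quadratic costs on $\mathbb R^2$, and time-invariant, connected, symmetric networks of at most four agents, along which
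$$\frac{\mathcal E}{V(l)}\to\frac{\kappa+3}4,\qquad\frac{\mathcal E}{V(L)}\to\frac{3\kappa+1}{4\kappa},\qquad\frac{\mathcal E}{\alpha^2E\|Y\|^2}\to\frac{(\kappa+1)^2}{4\kappa}.$$
- b) Let the weights be i.i.d. and satisfy Assumption 2.1, with $\theta$ as small as possible. Suppose that $n\ge2$ and $(1+\theta)\alpha L>2$. If $l$ is small enough, there are a deterministic $p$ and a deterministic admissible $H$ with $\|A(k)p-\alpha Hp\|_E>\|p\|$.

*Proof:* a) Let $u=(1,0)$, $|t|<1$ and $e_{1,2}=(t,\pm\sqrt{1-t^2})$. Let $R_j$ be the reflection that maps $e_j$ to $u$, and define

$$H_j=\nu I-rR_j,\qquad g_j=-H_je_j-\frac{e_j-tu}{\alpha},\qquad f_j(x)=g_j'x+\tfrac12x'H_jx.$$

The eigenvalues of $H_j$ are $l$ and $L$, and $H_je_j=\nu e_j-ru$. If agents 1 and 2 average with weights $1/2$, then $(e_1,e_2)$ is the fixed point of (6). The fixed point of (9) has rows

$$\frac{\nu t-r}{s}\,u+\frac{1+\alpha\nu}{1+\alpha s}(e_j-tu).$$

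Add a separate pair of agents with costs $f_1(-x)$ and $f_2(-x)$, so that $x^*=0$. Then $\mathcal E=4$ and, as $\alpha\to0$,

$$\frac{V(s)}{\mathcal E}\to\frac{(\nu t-r)^2}{s^2}+1-t^2.$$

For $s=l$ and $t=\nu/(\nu+l)$, this limit is $4/(\kappa+3)$. For $s=L$ and $t=-\nu/(\nu+L)$, it is $4\kappa/(3\kappa+1)$.

To connect the network, replace its matrix $A$ by $(1-\varepsilon)A+\varepsilon J$. This matrix is positive semidefinite, so $\theta=1$ is valid. For each $\alpha$ the fixed points are continuous in $\varepsilon$, so the limits persist if $\varepsilon\to0$ fast enough.

For the third ratio, use the first pair alone with $t=r/\nu$. Then $g_1+g_2=0$ and $\alpha Y_j=(1+\alpha\nu)(e_j-tu)$. The claim follows from $1-t^2=4\kappa/(\kappa+1)^2$.

b) Put $\theta_0=2/(\alpha L)-1$, so that $\theta_0<\theta$. There are $z,w\in\mathbb R^N$ with

$$\Delta=-z'(I-Q)z+2\alpha w'(I-\bar A)z-\theta_0\alpha^2\|w\|^2>0.$$

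If $\theta_0<0$, take $z=0$ and $w\ne0$. Otherwise choose $\theta_1\in(\theta_0,\theta)$, take $z$ violating (3) with constant $\theta_1$, and set $w=(I-\bar A)z/(\alpha\theta_1)$.

In the first two coordinates of $\mathbb R^n$, let

$$p_j=(M,z_j),\qquad q_j=\Big(\frac{w_j^2/L-w_jz_j+\varepsilon}{M},\;w_j\Big).$$

Then $\langle p_j,q_j\rangle=w_j^2/L+\varepsilon$. The matrix $H_j=q_jq_j'/\langle p_j,q_j\rangle$ maps $p_j$ to $q_j$, and $0\preceq H_j\prec LI$ for large $M$. By (12), $\|A(k)p-\alpha q\|_E^2-\|p\|^2$ tends to $\Delta-2\alpha N\varepsilon$ as $M\to\infty$. This is positive for small $\varepsilon>0$. The strict inequalities persist when $H_j$ is replaced by $H_j+lI$ with $l$ small. ■

For a given graph process, the leading term of the error can be found exactly. The next theorem extends the fixed-graph leading term of [6] to dependent random graphs, where this term is itself random.

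*Theorem 4.3:* Let Assumptions 2.1, 2.3 and 2.4-a) hold. Put

$$H_i^*=\nabla^2f_i(x^*),\qquad\mu=EY,\qquad c=-\Big(\sum_iH_i^*\Big)^{-1}\sum_iH_i^*\mu_i.$$

As $\alpha\to0$, we have $e_i^\infty/\alpha\to Y_i+c$ in mean square for every agent $i$. Over all costs with the given $g$, $l$ and $L$, the largest value of $\lim_{\alpha\to0}\mathcal E/\alpha^2$ is

$$E\|Y\|^2+N\max\Big\{\|b\|^2:\ b\in\mathbb R^n,\ (\kappa+1)N\|b\|\le(\kappa-1)\sum_i\|b+\mu_i\|\Big\}. \tag{20}$$

*Proof:* Consider the Hilbert space of square integrable processes $v(k)$ that are fixed functions of $(A(k-1),A(k-2),\dots)$, with norm $\|v(0)\|_E$. The operator defined by $(Tv)(k+1)=A(k)v(k)$ has norm at most one. By the mean ergodic theorem [17], the range of $I-T$ is dense in the orthogonal complement of the fixed vectors of $T$.

Suppose that $Tv=v$. Then $Jv(k)$ does not depend on $k$, so it is deterministic by ergodicity. Also, $(I-J)v(t)=(\Phi(t,0)-J)v(0)$ tends to zero in probability, so it vanishes by stationarity. The fixed vectors are therefore the deterministic matrices with equal rows.

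Let $w_i=Y_i+c$, so that $w(k+1)=A(k)w(k)-g$. The choice of $c$ gives $\sum_iE[H_i^*w_i]=0$. Hence the process $H^*w(k-1)$ is orthogonal to the fixed vectors. For any $\varepsilon>0$ there is thus a process $\psi$ in the space, not depending on $\alpha$, such that

$$H^*w(k)=\psi(k+1)-A(k)\psi(k)+\xi(k),\qquad\|\xi\|_E\le\varepsilon.$$

As is usual in averaging arguments, we use $\psi$ as a corrector. Put $v=\alpha w-\alpha^2\psi$ and $p=e^\infty-v$. Then

$$p(k+1)=A(k)p(k)-\alpha\big[h(e^\infty(k))-h(v(k))\big]-\alpha\big[h(v(k))-\alpha H^*w(k)\big]-\alpha^2\xi(k).$$

Since $\|h(v)\|\le L\|v\|$, dominated convergence gives $\|h(v)-\alpha H^*w\|_E=o(\alpha)$. By (13) and stationarity,

$$(1-\delta)\|p\|_E\le\alpha^2(\varepsilon+o(1)).$$

As $(1-\delta)/\alpha\to l$, we obtain $\limsup_{\alpha\to0}\|e^\infty/\alpha-w\|_E\le\varepsilon/l$. Since $\varepsilon$ is arbitrary, the convergence follows.

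Because $JY=0$, we have $\mathcal E/\alpha^2\to E\|Y\|^2+N\|c\|^2$. It remains to find the possible values of $c$. As $H_i^*$ ranges over the symmetric matrices between $lI$ and $LI$, the vector $H_i^*z$ ranges over the ball with center $\nu z$ and radius $r\|z\|$. Every point of the ball is reached by $\nu I$ plus a multiple of a reflection.

Hence $\sum_iH_i^*(b+\mu_i)$ ranges over the ball with center $\nu Nb$ and radius $r\sum_i\|b+\mu_i\|$. This ball contains zero exactly when $b$ satisfies the constraint in (20). Quadratic costs realize every choice of the $H_i^*$. ■

Comparison with a linear recursion also applies to non-differentiable costs. In that case we obtain only an upper bound. It concerns time averages and the mean over the agents, so its metric differs from that of [1, Corollary 4.1].

*Theorem 4.4:* Let the weights be doubly stochastic and satisfy (4) and Assumption 2.3. Let all subgradients of the convex functions $f_i$ have norm at most $\varphi$, and let $f$ have a minimizer. Put $\hat x_i(K)=K^{-1}\sum_{k<K}x_i(k)$. For every $\alpha>0$, with probability one,

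$$\limsup_{K\to\infty}\frac1N\sum_if(\hat x_i(K))\le f^*+N\alpha\varphi^2\Big(6\sigma+\frac9{2a}\Big).$$

*Proof:* Fix a sample path and $K$, and let $\bar x$ be the mean of the $\hat x_i$. Choose $s_i\in\partial f_i(\bar x)$ and unit vectors $n_i$ with $n_i'(\hat x_i-\bar x)=\|\hat x_i-\bar x\|$. Put $b_i=s_i-\varphi n_i$ and $u=(I-J)b$, so that $\|u\|\le2\varphi\sqrt N$.

The function $F(x)=\sum_if_i(x_i)-\langle u,x\rangle$ is convex and $3\varphi\sqrt N$-Lipschitz. It equals $f^*$ when every row of $x$ is $x^*$. By the subgradient inequality and the $N\varphi$-Lipschitz continuity of $f$,

$$F(\hat x)=\sum_i\big[f_i(\hat x_i)-b_i'(\hat x_i-\bar x)\big]\ge f(\bar x)+\varphi\sum_i\|\hat x_i-\bar x\|\ge\frac1N\sum_if(\hat x_i).$$

Let $v_i(k)=x^*-\alpha(\Gamma(k)u)_i$, $p=x-v$ and $q=d-u$. Then $p(k+1)=A(k)p(k)-\alpha q(k)$ and $q(k)\in\partial F(x(k))$. Therefore

$$\langle p(k),q(k)\rangle\ge F(x(k))-f^*-3\alpha\varphi\sqrt N\,\|\Gamma(k)u\|.$$

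By (4), inequality (10) holds for each realized matrix, without expectations and with $\beta=\alpha/(2a)$. Summing it and using the convexity of $F$ and the Cauchy–Schwarz inequality, we get

$$F(\hat x)-f^*\le\frac{\|p(0)\|^2}{2\alpha K}+\frac{9N\alpha\varphi^2}{2a}+6N\alpha\varphi^2\Big\|\frac1K\sum_{k<K}\Gamma(k)'\Gamma(k)\Big\|_2^{1/2}.$$

On each path, $\|p(0)\|$ is bounded uniformly in $K$. The last factor tends to $\sigma$ with probability one by Birkhoff's theorem [17]. ■

### A. Discussion of the Results

The quadratic costs that define $V(l)$ and $V(L)$ satisfy Assumption 2.4. So, for a given process and a given $g$, the worst error lies between $V(l)$ and $C_lV(l)$, and the best lies between $c_LV(L)$ and $V(L)$. These factors do not involve $N$ or any mixing time. At a fixed stepsize, we determine the worst case only up to the factor $C_l$, which is of order $\kappa$. Under Assumption 2.3, formula (20) closes this gap as $\alpha\to0$.

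If $(1+\theta)\alpha L\le1$, then $\omega\le2$ and $\delta^2\le1-\alpha l$. By (18),

$$E\|e(k)\|^2\le2\mathcal E+2(1-\alpha l)^k\big(\|e(0)\|+\sqrt{\mathcal E}\big)^2.$$

The corresponding decay factor in [1] is $\max\{1-\alpha l,\eta^{1/m}\}$. The first metric of [1] is also bounded on both sides for smooth costs. Since $NlI\preceq\nabla^2f\preceq NLI$, the limit of $N^{-1}\sum_iEf(x_i(k))-f^*$ lies between $l\mathcal E/2$ and $L\mathcal E/2$.

For i.i.d. weights with the window property of [7], Minkowski's inequality gives

$$\sigma\le\sum_{t\ge0}(1-p_\tau)^{\lfloor t/\tau\rfloor/2}\le\frac{2\tau}{p_\tau}.$$

The network factor $\sigma^2$ in (19) is thus never of larger order than $(\tau/p_\tau)^2$. It can be much smaller, because it measures only the response of the network to an input that is deterministic and constant in time.

## V. APPLICATION—GOSSIP PROTOCOLS AND PERSISTENT PARTITIONS

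### A. Independent Weights

For i.i.d. weights, the first and second moments of (9) satisfy linear equations, which determine $V(s)$. No enumeration of graph sequences is needed. The next result gives a closed-form bound.

*Proposition 5.1:* Let the weights be i.i.d. and doubly stochastic. Let $\gamma_1$ and $\gamma_2$ be the least eigenvalues on $\mathbb 1^\perp$ of $I-(\bar A+\bar A')/2$ and $I-Q$, respectively. If $\gamma_2>0$, then Assumptions 2.1 and 2.3 hold, and

$$\sigma^2\le\frac2{\gamma_1\gamma_2}.$$

If in addition $I-\bar A=\gamma_1(I-J)$ and $I-Q=\gamma_2(I-J)$, then $\sigma^2=(2-\gamma_1)/(\gamma_1\gamma_2)$.

*Proof:* Condition (3) holds with $\theta=4/\gamma_2$. Independence gives $E\|\Phi(t,0)-J\|^2\le N(1-\gamma_2)^t$, and $\bar A'\bar A\preceq Q$ gives $\gamma_1>0$. For any $g$ with $Jg=0$, the first two moments of $Y(1)=A(0)Y(0)-g$ yield

$$(I-\bar A)\mu=-g,\qquad E\langle Y,(I-Q)Y\rangle=-2\langle g,\mu\rangle-\|g\|^2.$$

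The first identity implies $\|\mu\|\le\|g\|/\gamma_1$. The second then gives $\gamma_2E\|Y\|^2\le2\|g\|^2/\gamma_1$. In the special case, $\mu=-g/\gamma_1$ and the second identity gives the exact value. ■

*Example 5.1:* Let $N\ge4$ be even and $0<\varepsilon<1$. Take $A(k)=(1-\varepsilon)\Pi(k)+\varepsilon J$, where the $\Pi(k)$ are the permutation matrices of independent, uniformly random perfect matchings. This process belongs to the model of [1]. We have $\gamma_1=1+(1-\varepsilon)/(N-1)$ and $\gamma_2=\varepsilon(2-\varepsilon)$, so $\sigma^2\le1/\gamma_2$. In contrast, $(\tau/p_\tau)^2\ge1/\gamma_2^2$ for every window length.

*Example 5.2:* Suppose that the i.i.d. weights are symmetric and positive semidefinite, as in randomized gossip [18]. Let $\bar\lambda$ be the least eigenvalue of $\bar A$. Since $Q\preceq\bar A$, condition (3) holds with $\theta=1-\bar\lambda$, and Theorem 4.1 applies for $\alpha L<2/(2-\bar\lambda)$. For $\alpha L>1+\bar\lambda$, the mean of (9) with $s=L$ diverges from some initial condition. The ratio of these two thresholds is at most $9/8$.

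The randomized gossip experiment of [1] uses a ring with $N=11$ and $l=L=2$. There $\theta=(1+\cos(\pi/11))/11$. The guaranteed range grows from $\alpha<0.5$ to $\alpha<0.848$, and divergence can occur for $\alpha>0.911$.

*Example 5.3:* The broadcast protocol [19] is made symmetric in [1], but Theorem 4.2 covers its original form. On the complete graph, let a uniformly chosen agent broadcast, and let every other agent move halfway to the received value. Then $a=1/2$.

In (9), the steady deviation from the mean is the constant $z=-2\alpha g/(1+2\alpha s)$. The mean obeys $\bar y(k+1)=(1-\alpha s)\bar y(k)+z_j/2$, where $j$ is the sender. Hence

$$E\|(y_s)_i\|^2=\frac1{(1+2\alpha s)^2}\Big(\frac{\alpha\|g\|^2}{Ns(2-\alpha s)}+4\alpha^2\|g_i\|^2\Big).$$

For all costs satisfying Assumption 2.4 with $g\ne0$, the worst agent's mean-square error is therefore of exact order $\alpha$. For the symmetric version it is $O(\alpha^2)$, by (19). A related loss under decreasing stepsizes is identified in [12].

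### B. Dependent Weights

Let $N\ge4$ be even, and divide time into blocks of length $\tau$ with a uniformly random phase. In each block, split the agents independently and uniformly into two equal groups. At every step of the block, each group computes its exact average. The process is stationary and ergodic, and it satisfies (4) with $a=1/2$.

On $\mathbb 1^\perp$, each weight matrix is a rank-one projection with mean $I/(N-1)$. Given the phase, a product that meets $j$ blocks therefore multiplies the expected squared norm of a fixed vector in $\mathbb 1^\perp$ by $(N-1)^{-j}$. At most $\tau$ terms of (5) meet exactly $j$ blocks. So Assumption 2.3 holds, and

$$\sigma\le1+\frac{\tau}{\sqrt{N-1}-1}.$$

A window bound applied to the independent blocks has a network factor of at least $\tau^2$. For $\tau\ge\sqrt N$, the factor in (19) is $O(\tau^2/N)$, and the bound of Theorem 4.4 on the excess cost is $O(\sqrt N\,\tau\alpha\varphi^2)$.

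## VI. CONCLUSION

For smooth, strongly convex costs and stationary doubly stochastic weights satisfying (3), we bounded the error of the consensus-based gradient method on both sides by the errors of linear recursions. The bounds hold for $(1+\theta)\alpha L<2$, and their constants are optimal in the small-stepsize limit. Under ergodicity and summability, we also found the exact leading term of the error. We have not determined the exact worst case at a fixed stepsize, the exact divergence threshold, or a lower bound matching Theorem 4.4.
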